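# THE $L_1$-MEDIAN UNDER WEAK$^*$ CONVERGENCE IN LAW, AND SUBSPACES OF $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $E=F^*$ be an infinite dimensional separable dual Banach space. Cadre proved that if a law on $E$ has a unique $L_1$-median, this point is the weak$^*$ limit of the medians of any laws converging to it for the norm topology. Suppose that the laws converge only for the weak$^*$ topology, with norms bounded in probability. We show that the theorem remains true if and only if $F$ embeds almost isometrically into $c_0$. In all other spaces, every estimator which is consistent on exact samples is defeated by some weak$^*$ null observation errors. We also compute the exact mass from which a minority atom can capture the median. This mass is zero unless $F$ is isomorphic to a subspace of $c_0$, so it is zero for reflexive $E$. Finally, among convex losses of the norm, only the powers can have this stability, and we determine when they do.

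*AMS subject classification:* 62G05; 62G35; 60B11; 46B04.

*Key-words and phrases:* $L_1$-median, weak$^*$ topology, measurement error, Opial's condition, subspaces of $c_0$.

## 1. Introduction

Consider a Borel probability measure $\mu$ on a real Banach space $(E,\|\cdot\|)$. Its $L_1$-medians are the minimizers of
$$\varphi(\alpha)=\int(\|x-\alpha\|-\|x\|)\,\mu(dx),\qquad \alpha\in E,$$
and we denote their set by $\mathrm{Med}(\mu)$. Kemperman (1987) showed that this set is nonempty when $E$ is the dual of a separable space $F$. For a separable dual, Cadre (2001, Theorem 1 i)) proved the following stability theorem: if $\mathrm{Med}(\mu)=\{\alpha_0\}$, $\mu_n\to\mu$ in law and $\beta_n\in\mathrm{Med}(\mu_n)$, then $\beta_n$ converges weak$^*$ to $\alpha_0$.

Later work has strengthened the conclusion. Convergence in norm, under geometric assumptions such as uniform convexity, was obtained for empirical medians by Chakraborty and Chaudhuri (2014) and for approximate geometric quantiles by Romon (2022). Jaffe (2024) obtained it for Fréchet $p$-means along convergent sequences of laws, in a large class of metric spaces. In all these results, as in Cadre's, the laws converge for the topology of the *distance*.

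Thus Cadre's theorem uses one topology in its hypothesis and a weaker one in its conclusion. One would like to use the weak$^*$ topology in both, since this is the convergence produced by high frequency errors. For instance, if a curve is recorded on a finer and finer grid with bounded, centred, i.i.d. errors, then the error, viewed as a step function in $L_2[0,1]$, tends to $0$ weakly but not in norm.

In this paper we determine exactly when this improvement is possible: $F$ must embed almost isometrically into $c_0$. To our knowledge the question has not been treated before. The closest earlier work belongs to the geometry of Banach spaces. Opial (1967) found that the weak limit of a sequence in $L_p$, $p\ne2$, need not be what is now called its asymptotic centre (see Devillanova et al. (2014) for a survey). Kalton and Werner (1995) and Godefroy et al. (2000) characterized subspaces of $c_0$ through weak$^*$ null sequences. We connect these facts with medians by replacing a weak$^*$ null sequence with probability measures carried by its tails.

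Section 2 contains the definitions and three theorems, which are proved in Section 3. Section 4 deals with arbitrary estimators based on noisy samples, and with the possible limits of medians in Hilbert spaces and in $L_p(\mathbb R)$.

## 2. Notation, hypotheses and main results

Throughout, $E=F^*$ is separable and infinite dimensional, and $\to^*$ denotes weak$^*$ convergence. Fix a sequence $(f_j)$ dense in the unit ball of $F$. The norm $|x|_*=\sum_j2^{-j}|\langle x,f_j\rangle|$ induces the weak$^*$ topology on bounded sets. Closed balls are weak$^*$ compact and $\|\cdot\|$ is weak$^*$ lower semicontinuous.

A weak$^*$ null sequence is bounded. By separability, it has a subsequence $(u_k)$ such that
$$\tau(v)=\lim_k\|u_k-v\|$$
exists for all $v\in E$. We then say that $(u_k)$ has *type* $\tau$. The function $\tau$ is convex and 1-Lipschitz.

**Definition of the convergence**

We write $\mu_n\Rightarrow^*\mu$ if, for all $f\in F$, the law of $\langle\cdot,f\rangle$ under $\mu_n$ converges to its law under $\mu$, and if
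$$\lim_{R\to\infty}\sup_n\mu_n(\|x\|>R)=0. \tag{1}$$
Convergence in law for the norm topology implies this.

A sequence of laws $(\nu_n)$ is called *vanishing* if the $\nu_n$ are finitely supported in a common ball and $\max\{|u|_*:u\in\operatorname{supp}\nu_n\}\to0$. In that case $\nu_n\Rightarrow^*\delta_0$.

**Definition of two constants**

Let
$$c(E)=\inf\Big\{\liminf_n\frac{\|u_n+y\|-\|u_n\|}{\|y\|}\ :\ y\ne0,\ u_n\to^*0\Big\}\in[-1,1].$$
This is a linear, weak$^*$ version of the Opial modulus of Lin et al. (1995). Let $d(F)$ be the infimum of $\|T\|\,\|T^{-1}\|$ over all isomorphisms $T$ from $F$ onto subspaces of $c_0$, with $\inf\emptyset=\infty$. One says that $F$ embeds almost isometrically into $c_0$ if $d(F)=1$.

**Theorem 1** *The following assertions are equivalent:*

*i) whenever $\mathrm{Med}(\mu)=\{\alpha_0\}$, $\mu_n\Rightarrow^*\mu$ and $\beta_n\in\mathrm{Med}(\mu_n)$, one has $\beta_n\to^*\alpha_0$;*

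*ii) the same holds when $\mu$ is the law of a two-valued variable $X$ and $\mu_n$ is the law of $X+U_n$, where $U_n$ is independent of $X$ and has law $\frac34\delta_0+\frac14\delta_{u_n}$, with $u_n\to^*0$;*

*iii) $c(E)=1$;*

*iv) $F$ embeds almost isometrically into $c_0$.*

The next result measures what is left of the stability in the other spaces.

**Theorem 2** *Write $c=c(E)$.*

*i) Assume $c>0$. Let $\mu_n\Rightarrow^*\mu$ and $\beta_n\in\mathrm{Med}(\mu_n)$. Then $(\beta_n)$ is bounded. If $\mu(\{a\})>1/(1+c)$, then $\beta_n\to^*a$. If $\mu$ has a first moment, every weak$^*$ cluster point $\gamma$ of $(\beta_n)$ satisfies*
$$\int\|x-\gamma\|\,\mu(dx)\le\frac1c\,\inf_{\alpha\in E}\int\|x-\alpha\|\,\mu(dx). \tag{2}$$

*ii) Let $0<\varepsilon<1/2$ satisfy $\varepsilon/(1-\varepsilon)>c$. There exist $z\ne0$ and a vanishing sequence $(\nu_n)$ such that*
$$\mathrm{Med}\big((1-\varepsilon)\nu_n+\varepsilon\delta_z\big)=\{z\}\quad\text{for all }n,$$
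*although the limit law $(1-\varepsilon)\delta_0+\varepsilon\delta_z$ has the unique median $0$.*

*iii) If $c>0$, then $d(F)\le1/c$. For each $\lambda\in(0,1]$ there is a space with $c(E)=\lambda$ and $d(F)=1/\lambda$.*

**Definition of the $\Phi$-centres**

A *loss* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(t)>0$ for $t>0$. It is continuous, strictly increasing and unbounded. A $\Phi$-centre of a law $\mu$ with bounded support is a minimizer of $\alpha\mapsto\int\Phi(\|x-\alpha\|)\mu(dx)$. One exists by weak$^*$ compactness.

We call $\Phi$ *stable* on $E$ if the following holds. Whenever $\mu_n\Rightarrow^*\mu$, all these laws are carried by one ball, and $\mu$ has a unique $\Phi$-centre, any $\Phi$-centres of the $\mu_n$ converge weak$^*$ to it.

**Theorem 3** *A loss $\Phi$ is stable on $E$ if and only if, for some $p\in[1,\infty)$, one has $\Phi(t)=\Phi(1)t^p$ for all $t\geq 0$ and*
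$$\|u_n+y\|^p-\|u_n\|^p\to\|y\|^p\quad\text{whenever }y\in E\text{ and }u_n\to^*0. \tag{3}$$

**Remark 1** The constants in Theorem 2 are exact in every space. Put $c^+=\max(c(E),0)$. A minority atom of mass $\varepsilon$ cannot capture the median if $\varepsilon<c^+/(1+c^+)$, and it can if $c^+/(1+c^+)<\varepsilon<1/2$. In the example of ii), the ratio of the two integrals in (2) is $(1-\varepsilon)/\varepsilon$. Hence the best factor in (2) is $1/c^+$, and no finite factor exists if $c^+=0$.

**Remark 2** The space $\ell_1=c_0^*$ satisfies Theorem 1, as does any $\ell_1$-sum of finite dimensional spaces with its natural predual. On the other hand, $c_0$ has no infinite dimensional reflexive subspace. So Theorem 2 iii) gives $c(E)\le0$ for every reflexive $E$, and for the trace class, whose predual contains $\ell_2$. In these spaces ii) applies to all $\varepsilon\in(0,1/2)$.

**Remark 3** Condition (3) is property $(m_p^*)$ of Kalton and Werner (1995), and the equivalence of iii) and iv) in Theorem 1 is theirs. Godefroy et al. (2000, Theorem 2.4) obtained $d(F)\le1/\lambda^2$ from the inequality $\limsup\|u_n+y\|\ge\|y\|+\lambda\limsup\|u_n\|$, in which $y$ and $u_n$ have exchanged roles. Theorem 2 iii) is a companion to these results, and we prove it directly.

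**Remark 4** Let $1<p<\infty$. Kalton and Werner (1995, Section 3) proved that a separable space not containing $\ell_1$ satisfies (3) for weakly null sequences if and only if it embeds almost isometrically into $\ell_p$-sums of finite dimensional spaces.

Now (3) excludes $\ell_1$. Indeed, differences along a weak$^*$ convergent subsequence of an $\ell_1$-basis form a weak$^*$ null $\ell_1$-basis, whereas (3) provides sums of $k$ of these vectors with norm $O(k^{1/p})$. Conversely, a space with such embeddings is reflexive. Hence $t^p$ is stable on $E$ exactly when $E$ has these embeddings.

In particular, only the mean is stable on a Hilbert space, and Huber's loss is never stable. Up to a constant factor, the only loss of bounded slope that can be stable is the one defining the $L_1$-median.

**Remark 5** Condition (1) cannot be dropped, even in $\ell_1$. Let the first $n$ coordinates of $X_n$ be independent, equal to $2n^{-3/4}$ or $-3n^{-3/4}$ with probabilities $3/5$ and $2/5$, and let the others be zero. Each $\langle X_n,f\rangle$ is centred, with variance $O(n^{-1/2})$. Yet the median of $X_n$, which is computed coordinatewise, has norm $2n^{1/4}$.

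## 3. Proofs

**Lemma 1** *Assume $\mu_n\Rightarrow^*\mu$. Along a subsequence, there are random variables $Y_n$ and $Y$ on one probability space, with laws $\mu_n$ and $\mu$, such that $Y_n\to^*Y$ with probability 1 (w.p. 1).*

**Proof** The map $J(x)=(\|x\|,\langle x,f_1\rangle,\langle x,f_2\rangle,\dots)$ is a continuous injection of $E$ into $\mathbb R^{\mathbb N}$, hence a Borel isomorphism onto a Borel set. By (1), the images of the $\mu_n$ are tight. The theorems of Prokhorov and Skorokhod give, along a subsequence, variables $Y_n$ with laws $\mu_n$ such that $J(Y_n)$ converges w.p. 1.

Then, w.p. 1, $(Y_n)$ is bounded and each $\langle Y_n,f_j\rangle$ converges, so $Y_n$ has a weak$^*$ limit $Y$. Since $E$ is separable, $F$ generates its Borel $\sigma$-field. Thus $Y$ is Borel, and its law is determined by the laws of the $\langle Y,f\rangle$. This law is therefore $\mu$. $\square$

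**Lemma 2** *Assume $\mu_n\Rightarrow^*\mu$ and $\beta_n\in\mathrm{Med}(\mu_n)$. Then $(\beta_n)$ is bounded. If $\gamma$ is a weak$^*$ cluster point of $(\beta_n)$, there are random variables $Y$ and $w_n$ such that $Y$ has law $\mu$, $w_n\to^*0$ w.p. 1, and for all $\alpha\in E$,*
$$\mathbb E\Big[\liminf_n\big(\|w_n+Y-\gamma\|-\|w_n+Y-\alpha\|\big)\Big]\le0. \tag{4}$$

**Proof** Let $\varphi_n$ be the function $\varphi$ associated with $\mu_n$. Choose $R$ with $\mu_n(\|x\|>R)\le1/4$ for all $n$. If $\|\alpha\|>3R$, then
$$\varphi_n(\alpha)\ge\tfrac34(\|\alpha\|-2R)-\tfrac14\|\alpha\|>0=\varphi_n(0).$$
Hence $\|\beta_n\|\le3R$.

Pass to a subsequence along which $\beta_n\to^*\gamma$ and Lemma 1 applies. Put $w_n=Y_n-Y-\beta_n+\gamma$. The difference of norms in (4) is bounded in absolute value by $\|\gamma-\alpha\|$, and its expectation is $\varphi_n(\beta_n)-\varphi_n(\beta_n-\gamma+\alpha)\le0$. Fatou's lemma gives (4). $\square$

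The next lemma is the source of our lower bounds. It shows that suitable laws on the tails of a sequence reproduce its type, with a lower estimate that is uniform on all of $E$. The separation step is that of Fan et al. (1957).

**Lemma 3** *Let $u_k\to^*0$ have type $\tau$, let $\Phi$ be a loss, and let $C:E\to[0,\infty)$ be convex and weak$^*$ lower semicontinuous. There is a vanishing sequence $(\nu_n)$ such that the functions $h_n(v)=\int\Phi(\|u-v\|)\,\nu_n(du)$ converge pointwise to $\Phi\circ\tau$ and satisfy*
$$\inf_E(h_n+C)\ge\inf_E(\Phi\circ\tau+C)-\frac1n.$$

**Proof** Fix $n$ and call $m$ the right-hand side. Put $G_k(v)=\Phi(\|u_k-v\|)+C(v)$. The sets $\{G_k\le m\}$, $k\ge n$, are weak$^*$ compact. They have no common point, because $\lim_kG_k(v)>m$ for every $v$. So there is a finite set $I\subset\{n,n+1,\dots\}$ such that $\max_{k\in I}G_k>m$ on $E$.

The two convex subsets of $\mathbb R^I$
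$$\{t:\ \exists v\in E,\ \forall k\in I,\ t_k\ge G_k(v)\}\qquad\text{and}\qquad\{t:\ \forall k\in I,\ t_k<m\}$$
are then disjoint. Separating them yields a probability vector $(p_k)_{k\in I}$ with $\sum_kp_kG_k\ge m$ on $E$. Take $\nu_n=\sum_{k\in I}p_k\delta_{u_k}$. The other assertions hold because $\nu_n$ is carried by $\{u_k:k\ge n\}$. $\square$

**Lemma 4** *If $c=c(E)>0$, then $d(F)\le1/c$.*

**Proof** Fix $\delta\in(0,1)$ and put $\delta_j=2^{-j}\delta$ for $j\ge1$. By the definition of $c$, for each $z\in E$ and each $j$ there is $r_j(z)\in(0,\delta_{j+1}^2)$ such that
$$\|u\|\le4,\ \ |u|_*<r_j(z)\quad\Longrightarrow\quad\|u+z\|\ge\|u\|+c\|z\|-\delta_j. \tag{5}$$
Let $K_1=\{x:\|x\|\le2\}$ and $K_j=\{x\in K_1:|x|_*\le\delta_j^2\}$ for $j\ge2$. By compactness, there is a finite set $Z_j\subset K_j$ such that every $x\in K_j$ satisfies $|x-z|_*<r_j(z)$ for some $z\in Z_j$.

Let $\|x\|\le1$. We construct $x_1=x,x_2,\dots$ with $x_j\in K_j$. Given $x_j$, choose $z_j\in Z_j$ with $|x_j-z_j|_*<r_j(z_j)$, and put $x_{j+1}=x_j-z_j$. By (5),
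$$\|x_{j+1}\|+c\|z_j\|\le\|x_j\|+\delta_j.$$
Summing these inequalities gives $\|x_{j+1}\|\le1+\delta\le2$, so that $x_{j+1}\in K_{j+1}$. It also gives $c\sum_j\|z_j\|\le1+\delta$. Since $x_j\to^*0$, we have $x=\sum_jz_j$.

List the vectors $z/(\|z\|+\delta_j)$, for $z\in Z_j$ and $j\ge1$, as a sequence $(y_i)$. These vectors lie in the unit ball, and those of level $j\ge2$ satisfy $|y_i|_*\le\delta_j$. Hence $y_i\to^*0$, and $Tf=(\langle y_i,f\rangle)_i$ defines an operator $T:F\to c_0$ of norm at most 1. For $x$ as above,
$$|\langle x,f\rangle|\le\sum_j(\|z_j\|+\delta_j)\,\|Tf\|\le\Big(\frac{1+\delta}c+\delta\Big)\|Tf\|.$$
Take the supremum over $x$, then let $\delta\to0$. $\square$

**Lemma 5** *If $d(F)<d$, there is a norm $N$ on $E$ such that $\|x\|\le N(x)\le d\|x\|$ for all $x$, and $N(u_n+y)-N(u_n)\to N(y)$ whenever $y\in E$ and $u_n\to^*0$.*

**Proof** Choose $T:F\to c_0$ with $\|f\|/d\le\|Tf\|\le\|f\|$, and let $N$ be the norm dual to $f\mapsto\|Tf\|$. Then $N(x)=\min\{\|\xi\|_1:\xi\in\ell_1,\ T^*\xi=x\}$.

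Choose $\xi_n$ attaining this minimum for $x=u_n+y$. Every subsequence has a further one along which $\xi_n\to^*\xi$ for some $\xi\in\ell_1$. Then $T^*\xi=y$ and $T^*(\xi_n-\xi)=u_n$. Since $\xi_n\to\xi$ coordinatewise,
$$N(u_n+y)=\|\xi_n-\xi\|_1+\|\xi\|_1+o(1)\ge N(u_n)+N(y)+o(1).$$
The triangle inequality gives the reverse bound. $\square$

**Proof of Theorem 2** i) We use Lemma 2. By the definition of $c$ and the triangle inequality, the lower limit in (4) is at least
$$\max\big(c\|Y-\gamma\|-\|Y-\alpha\|,\ -\|\gamma-\alpha\|\big). \tag{6}$$
The first term gives (2). Now let $m=\mu(\{a\})>1/(1+c)$ and take $\alpha=a$. Use the first term on $\{Y=a\}$ and the second elsewhere. This gives $(cm-(1-m))\|\gamma-a\|\le0$, so every cluster point $\gamma$ equals $a$.

ii) Choose $\lambda_1,\lambda_2$ with $\max(c,0)<\lambda_1<\lambda_2<\varepsilon/(1-\varepsilon)$. Since $c<\lambda_1$, there are $y\in E$ and a weak$^*$ null sequence of type $\tau$ such that
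$$\tau(y)<\tau(0)+\lambda_1\|y\|. \tag{7}$$
The variational principle of Ekeland (1974), applied to the continuous nonnegative function $\tau$, provides $z\in E$ with
$$\tau(z)+\lambda_1\|z-y\|\le\tau(y),\qquad \tau(z)\le\tau(v)+\lambda_1\|v-z\|\quad\text{for all }v\in E.$$
By (7), $z\ne0$. Apply Lemma 3 with $\Phi(t)=t$ and $C(v)=\lambda_1\|v-z\|$. We obtain a vanishing sequence $(\nu'_n)$ whose functions $h_n$ satisfy $h_n(z)\to\tau(z)$ and
$$h_n(v)+\lambda_1\|v-z\|\ge\tau(z)-\frac1n\quad\text{for all }v\in E. \tag{8}$$

Let $z_n$ minimize $h_n+\lambda_2\|\cdot-z\|$, which is possible by weak$^*$ compactness. Comparing $z_n$ with $z$ and using (8),
$$(\lambda_2-\lambda_1)\|z_n-z\|\le h_n(z)-\tau(z)+\frac1n\to0.$$
Moreover, by minimality and the triangle inequality, $h_n(z_n)\le h_n(v)+\lambda_2\|v-z_n\|$ for all $v$.

Let $\nu_n$ be the translate of $\nu'_n$ by $z-z_n$. This sequence is still vanishing, and the last inequality becomes
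$$\int\|u-z\|\,\nu_n(du)\le\int\|u-v\|\,\nu_n(du)+\lambda_2\|v-z\|\quad\text{for all }v\in E.$$
Since $(1-\varepsilon)\lambda_2<\varepsilon$, the point $z$ is the only median of $(1-\varepsilon)\nu_n+\varepsilon\delta_z$. Finally, an atom of mass greater than $1/2$ is always the only median, by the triangle inequality. This applies to the atom $0$ of the limit law.

iii) The inequality is Lemma 4. For the example, equip $\ell_1$ with the norm
$$\|x\|=\sup_m\Big(|x_m|+\lambda\sum_{j<m}|x_j|\Big).$$
It satisfies $\lambda\|x\|_1\le\|x\|\le\|x\|_1$ and is weak$^*$ lower semicontinuous. So it is dual to an equivalent norm on $c_0$, which defines $F$. If the support of $y$ precedes that of $u$, then
$$\|u+y\|\ge\|u\|+\lambda\|y\|_1\ge\|u\|+\lambda\|y\|.$$
By approximation, $c(E)\ge\lambda$.

Let $d>d(F)$ and let $N$ be given by Lemma 5. The basis vectors $e_n$ are weak$^*$ null and $N(e_n)\ge1$. So one can choose $n_1<n_2<\cdots$ inductively such that, for all $k$,
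$$k-1\le N(e_{n_1}+\dots+e_{n_k})\le d\,(1+\lambda(k-1)).$$
Thus $d\ge1/\lambda$. Altogether, $1/\lambda\le d(F)\le1/c(E)\le1/\lambda$. $\square$

**Proof of Theorem 1** Lemma 4 shows that iii) implies iv). If iv) holds, Lemma 5 gives $\liminf(d\|u_n+y\|-\|u_n\|)\ge\|y\|$ for all $d>1$ whenever $u_n\to^*0$, and iii) follows.

Assume iii). By (4) and (6), every weak$^*$ cluster point $\gamma$ of the bounded sequence $(\beta_n)$ satisfies $\varphi(\gamma)\le\varphi(\alpha)$ for all $\alpha$. This proves i). Clearly i) implies ii).

It remains to show that ii) fails if $c(E)<1$. In that case there are a unit vector $y$, a number $\eta\in(0,1)$ and a sequence $u_n\to^*0$ such that
$$\|u_n-y\|\le\|u_n\|+1-\eta\quad\text{for all }n.$$
Put $M=\sup_n\|u_n\|$. Let $X$ have law $(1-\varepsilon)\delta_0+\varepsilon\delta_{sy}$, where $\varepsilon<1/2$ and $s\ge1$ will be chosen below. Its only median is $0$. The medians of $X+U_n$ minimize
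$$H_n(v)=\frac{1-\varepsilon}4\big(3\|v\|+\|u_n-v\|\big)+\frac\varepsilon4\big(3\|sy-v\|+\|sy+u_n-v\|\big).$$

Suppose $v_n\to^*0$. Then $\liminf\|sy-v_n\|\ge s$. Applying the triangle inequality to the two terms containing $u_n$, we get
$$H_n(v_n)-H_n(0)\ge\Big(\frac{1-\varepsilon}2-\frac\varepsilon4\Big)\|v_n\|-o(1)\ge-o(1). \tag{9}$$

On the other hand, $g(t)=\|ty+u_n\|$ is convex, so
$$g(s)-g(s-1)\ge\frac{g(s)-g(0)}{s}\ge1-\frac{2M}s.$$
Consequently,
$$H_n(y)-H_n(0)\le(1-\varepsilon)\Big(1-\frac\eta4\Big)-\varepsilon\Big(1-\frac M{2s}\Big).$$
For $\varepsilon$ close to $1/2$ and $s$ large, the right-hand side is a negative constant. In view of (9), minimizers of $H_n$ cannot converge weak$^*$ to $0$. $\square$

**Proof of Theorem 3** Assume that $\Phi(t)=t^p$ and that (3) holds. Centres $\beta_n$ of laws carried by $\{\|x\|\le R\}$ have norm at most $2R$. Define $\gamma$, $Y$ and $w_n$ as in the proof of Lemma 2. The variables
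$$\|w_n+Y-\gamma\|^p-\|w_n+Y-\alpha\|^p$$
are uniformly bounded and have nonpositive expectation. By (3), they converge w.p. 1 to $\|Y-\gamma\|^p-\|Y-\alpha\|^p$. So $\gamma$ is a $\Phi$-centre of $\mu$, and $\Phi$ is stable. (This splitting is in the spirit of Brezis and Lieb (1983).)

Conversely, assume that $\Phi$ is stable. Let $u_k\to^*0$ have type $\tau$. Write $A=\Phi\circ\tau$ and $\Phi_x(v)=\Phi(\|v-x\|)$ for $x\in E$. Fix $y\in E$.

*Step 1. For $s>0$ and $C=s\Phi_y$, every minimizing sequence of $A+C$ is a minimizing sequence of $\Phi_0+C$.*

Let $z$ satisfy $(A+C)(z)\le\inf(A+C)+\eta^2$, where $\eta>0$. Let $a$ minimize $\Phi_0+C+\eta\Phi_z$. For $\theta>0$, the law proportional to
$$\delta_0+s\delta_y+\eta\delta_z+\theta\delta_a$$
has $a$ as its only $\Phi$-centre. Replace the term $\delta_0$ by the law $\nu_n$ of Lemma 3, and let $\beta_n$ be a $\Phi$-centre of the resulting law. Stability gives $\beta_n\to^*a$. Comparing $\beta_n$ with $z$,
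$$\inf(A+C)-\frac1n+\eta\Phi_z(\beta_n)\le(h_n+C+\eta\Phi_z+\theta\Phi_a)(\beta_n)\le h_n(z)+C(z)+\theta\Phi_a(z).$$
Let $n\to\infty$, using the lower semicontinuity of $\Phi_z$, and then let $\theta\to0$. We find $\Phi(\|a-z\|)\le\eta$.

Now let $(z_j)$ be a minimizing sequence of $A+C$. It is bounded. The above gives $\eta_j\to0$ and minimizers $a_j$ of $\Phi_0+C+\eta_j\Phi_{z_j}$ such that $\|a_j-z_j\|\to0$. For each $v$,
$$(\Phi_0+C)(a_j)\le(\Phi_0+C)(v)+\eta_j\Phi_{z_j}(v),$$
so $(a_j)$ is a minimizing sequence of $\Phi_0+C$. This function is Lipschitz on bounded sets, so $(z_j)$ is one too.

*Step 2. One has*
$$\Phi(\tau(y))=\Phi(\tau(0))+\Phi(\|y\|). \tag{10}$$

The functions $V(s)=\inf(A+s\Phi_y)$ and $W(s)=\inf(\Phi_0+s\Phi_y)$ are finite and concave on $(0,\infty)$. Fix $s$. By Step 1, the two infima have a common minimizing sequence $(z_j)$, and we may assume that $\Phi_y(z_j)$ has a finite limit $g$. Then, for all $t>0$,
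$$V(t)\le V(s)+(t-s)g,\qquad W(t)\le W(s)+(t-s)g.$$
Hence $V'=W'$ wherever both derivatives exist. Both functions are locally Lipschitz, so $V-W$ is constant.

As $s\to0$, we have $V(s)\to\inf A$ and $W(s)\to0$. As $s\to\infty$, near minimizers converge in norm to $y$, so $V(s)\to A(y)$ and $W(s)\to\Phi_0(y)$. Therefore $A(y)-\Phi_0(y)=\inf A$ for every $y$. Taking $y=0$ shows that $\inf A=A(0)$, and (10) follows.

*Step 3. The loss is a power.*

Identity (10) is familiar in spaces with a weakly continuous duality map (Lim and Xu (1994)), and the following homogeneity argument goes back to Bohnenblust (1940).

Since $E$ is infinite dimensional, there are unit vectors $u_k$ annihilating $f_1,\dots,f_k$. They form a weak$^*$ null sequence, and we may assume that it has a type. Fix a unit vector $y$, and put $Q(s,t)=\lim_k\|tu_k-sy\|$ for $s,t>0$. The function $Q$ is positively homogeneous, and (10) gives $\Phi(Q(s,t))=\Phi(s)+\Phi(t)$.

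Define $b_1=1$ and $b_{m+1}=Q(b_m,1)$. By induction, $\Phi(b_mt)=m\Phi(t)$ for all $t>0$. So $(b_m)$ is strictly increasing and $b_{ml}=b_mb_l$. Comparing the powers of $m$ with those of 2 shows that $b_m=m^{1/p}$ for some $p>0$. It follows that $\Phi(r^{1/p})=r\Phi(1)$ for rational $r>0$, hence for all $r>0$. Convexity gives $p\ge1$.

Finally, every subsequence of a weak$^*$ null sequence has a further subsequence with a type, so (10) yields (3). $\square$

## 4. Applications

### 4.1 The case of noisy samples: a bound for all estimators

Let $X_1,X_2,\dots$ be independent copies of a variable $X$ with a unique median $\alpha_0$. At stage $n$ one observes $X_i+U_{n,i}$ for $i\le n$. We call the errors *weak$^*$ null* if, w.p. 1,
$$\sup_{n,i}\|U_{n,i}\|<\infty\qquad\text{and}\qquad\max_{i\le n}|U_{n,i}|_*\to0.$$
They may depend on the $X_i$, and the speed at which they vanish is not known.

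**Corollary 1** *i) If $F$ embeds almost isometrically into $c_0$ and the errors are weak$^*$ null, then w.p. 1 any medians of the noisy empirical measures converge weak$^*$ to $\alpha_0$.*

*ii) Assume that $F$ does not embed almost isometrically into $c_0$, and let $\varepsilon$ be as in Theorem 2 ii). Let $T_n:E^n\to E$ be Borel maps such that $\langle T_n(X_1,\dots,X_n),f\rangle\to\langle\alpha_0,f\rangle$ in probability, for all $f\in F$ and all finitely valued $X$ with a unique median. Then there are a two-valued $X$ with $P(X=0)=1-\varepsilon$, weak$^*$ null errors and $f\in F$ such that, although $\alpha_0=0$,*
$$\langle T_n(X_1+U_{n,1},\dots,X_n+U_{n,n}),f\rangle\to1\quad\text{in probability.}$$

**Proof** i) W.p. 1, the empirical measures of the $X_i$ converge in law to $X$. The noisy ones then converge to the law of $X$ in the sense of $\Rightarrow^*$, and Theorem 1 applies.

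ii) Take $z$ and $(\nu_k)$ from Theorem 2 ii), and choose $f$ with $\langle z,f\rangle=1$. Each law $\mu_k=(1-\varepsilon)\nu_k+\varepsilon\delta_z$ is finitely supported and has the unique median $z$. So there are integers $n_1<n_2<\cdots$ such that
$$\mu_k^{\otimes n}\big(|\langle T_n,f\rangle-1|>1/k\big)\le1/k\quad\text{for all }n\ge n_k.$$
Let $X$ have law $(1-\varepsilon)\delta_0+\varepsilon\delta_z$. For $n_k\le n<n_{k+1}$, put $U_{n,i}=\mathbf 1_{\{X_i=0\}}V_{n,i}$, where the $V_{n,i}$ are independent, have law $\nu_k$, and are independent of the $X_i$. For $n<n_1$, put $U_{n,i}=0$. These errors are weak$^*$ null, and for $n_k\le n<n_{k+1}$ the noisy sample has law $\mu_k^{\otimes n}$. $\square$

### 4.2 The case of Hilbert spaces and of $L_p(\mathbb R)$: the possible limits

For a law $\mu$, let $L(\mu)$ be the set of weak$^*$ limits of sequences $\beta_n\in\mathrm{Med}(\mu_n)$, where $(\mu_n)$ ranges over all sequences with $\mu_n\Rightarrow^*\mu$. Under the conditions of Theorem 1, a unique median is the only point of $L(\mu)$. The situation is very different in Hilbert spaces, such as the space $L_2(\mathbb R)$ and the infinite dimensional auto-reproducing spaces of Cadre (2001), and in $L_p(\mathbb R)$.

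**Corollary 2** *i) If $E$ is an infinite dimensional separable Hilbert space, then for every $\mu$ the closure of $L(\mu)$ is the closed convex hull of the support of $\mu$.*

*ii) If $E=L_p(\mathbb R)$ with $1<p<\infty$ and $p\ne2$, then $L(\mu)=E$ for every $\mu$, even for a Dirac measure.*

**Proof** We begin with a criterion for $z\in L(\mu)$. Suppose that the laws $\rho_n$ of some variables $Y_n$ satisfy $\rho_n\Rightarrow^*\mu$. Suppose also that there are random variables $G_n$ in the unit ball of $F$ with
$$\langle Y_n-z,G_n\rangle=\|Y_n-z\|,\qquad\|\mathbb EG_n\|\to0. \tag{11}$$
Then, for all $\alpha$,
$$\mathbb E[\|Y_n-\alpha\|-\|Y_n-z\|]\ge-\|\mathbb EG_n\|\,\|\alpha-z\|.$$
Put $\theta_n=\min(1,\|\mathbb EG_n\|+1/n)$. The laws $(1-\theta_n)\rho_n+\theta_n\delta_z$ have $z$ as their only median and converge to $\mu$ in the sense of $\Rightarrow^*$. So $z\in L(\mu)$. Below, $X$ has law $\mu$.

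i) Let $K$ be the closed convex hull of the support. Suppose $\gamma\in L(\mu)\setminus K$, and let $\alpha$ be the projection of $\gamma$ on $K$. In the notation of Lemma 2, w.p. 1,
$$\|w_n+Y-\gamma\|^2-\|w_n+Y-\alpha\|^2\to\|Y-\gamma\|^2-\|Y-\alpha\|^2\ge\|\gamma-\alpha\|^2>0.$$
Since $(w_n)$ is bounded w.p. 1, the lower limit in (4) is positive w.p. 1, a contradiction. Hence $L(\mu)\subset K$.

Conversely, let $\psi>0$ be a Borel function such that $\psi(x)(1+\|x\|)$ is bounded, and put $z=\mathbb E[\psi(X)X]/\mathbb E[\psi(X)]$. Such points are dense in $K$. Indeed, to approach a convex combination $\sum_ip_ix_i$ of points of the support, take
$$\psi(x)=\sum_i\frac{p_i\mathbf 1_{B_i}(x)}{\mu(B_i)}+\frac\eta{1+\|x\|},$$
where $B_i$ is the ball of centre $x_i$ and radius $\eta$, and let $\eta\to0$.

Multiplying $\psi$ by a constant, we may assume $\psi(x)\|x-z\|\le1$ for all $x$. Let $(e_n)$ be orthonormal, let $\xi$ be a symmetric sign independent of $X$, and put
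$$Y_n=X+\xi\,\big(\psi(X)^{-2}-\|X-z\|^2\big)^{1/2}e_n.$$
Then $Y_n\to X$ weakly, the norms are bounded in probability, and $\psi(X)\|Y_n-z\|\to1$. The variable $G'_n=\psi(X)(Y_n-z)$ is centred and has norm at most 2. Take $G_n=(Y_n-z)/\|Y_n-z\|$, with $0/0=0$. Then $\mathbb E\|G_n-G'_n\|\to0$ by dominated convergence, so (11) holds.

ii) We randomize the example of Opial (1967). Write $j(t)=|t|^{p-1}\operatorname{sgn}t$. Let $h_0$ be 1-periodic, equal to $1$ on $[0,a)$ and to $-2$ on $[a,1)$, where $a/(1-a)=2^{p-1}$. Then $\int_0^1j(h_0)=0$, and $\int_0^1h_0\ne0$ because $p\ne2$. So a multiple $h$ of $h_0$ satisfies
$$\int_0^1h=1,\qquad\int_0^1j(h)=0.$$
Given $z\in E$, let $\Theta$ be uniform on $[0,1]$ and independent of $X$, and put
$$Y_n(t)=z(t)+(X(t)-z(t))\,h(nt+\Theta).$$

For $g\in L_1(\mathbb R)$ and bounded measurable 1-periodic $k$, one has $\int g(t)k(nt+\Theta)\,dt\to\int g\int_0^1k$. Hence $Y_n\to X$ weakly, and
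$$\|Y_n-z\|\to S:=\Big(\int_0^1|h|^p\Big)^{1/p}\|X-z\|.$$
Moreover $\|Y_n-z\|\le\|h\|_\infty\|X-z\|$, so (1) holds. On $\{X\ne z\}$, put
$$G_n=\frac{j(Y_n-z)}{\|Y_n-z\|^{p-1}},\qquad G'_n=\frac{j(Y_n-z)}{S^{p-1}},$$
and let both be zero elsewhere. The first equality in (11) holds. The $G'_n$ are uniformly bounded in $F=L_{p/(p-1)}(\mathbb R)$. They are centred, because
$$j(Y_n-z)=j(X-z)\,j(h(n\,\cdot+\Theta))$$
and $\Theta$ is uniform. Dominated convergence gives $\mathbb E\|G_n-G'_n\|\to0$, so (11) holds and $z\in L(\mu)$. $\square$
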